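# How Long Must a Stabilization Experiment Last? Round Trips and Unknown Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to certify a stabilizing gain from data is governed by the time the plant needs to visit nearby states and return. Let $\gamma_N$ be the radius of the largest ball whose points can be reached from rest in $N$ steps, and returned to rest in $N$ more, with unit total fuel. For bounded inputs, exact states, and common quadratic certificates, we prove that the best error tolerance in $T$ steps is $\gamma_T$, up to factors in error level and duration that are polynomial in the dimensions. This holds for every linear plant. A single feedback experiment that knows only the dimensions attains the same law at all durations at once, provided that the error bound holds on every initial segment of the record. If the bound holds only for a complete record of known length, a plant-independent experiment loses at most a dimension-dependent constant times a dimension-dependent power of $\log^*T$.

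## I. Introduction

An experimenter who cannot yet certify a controller has to decide whether to continue. On some plants, waiting reveals a slow response and greatly improves robustness. On others, no amount of time helps. The experimenter usually does not know which case applies, or at which frequencies a slow response should be sought.

Peregudin and Dinh [1] made this issue quantitative. They showed that the shortest experiments are within a constant factor of optimal when the spectrum is bounded and separated near the unit circle. They also showed that the family $A=I+hG$ can need duration of order $1/h$. They left open the full dependence of the optimal tolerance on duration, and the design of experiments that adapt to an unknown time scale. We address both questions for arbitrary plants.

### A. Principal results

Unless stated otherwise, states are measured exactly and the goal is one gain and one quadratic Lyapunov function for all models compatible with the data.

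- *One quantity determines the tolerance at every duration.* The optimal $T$-step tolerance lies between $\gamma_{\lfloor T/p\rfloor}/p$ and $3p\,\gamma_{pT}$ for $T\ge p$, where $p$ is a polynomial in the dimensions. Nothing is assumed about the spectrum, the norms, or controllability. If $\rho(A)\le1$, the upper bound applies to controllers of every kind, with a larger dimension-dependent constant.

- *The time scale need not be known.* Under running error bounds, one policy attains the law on every plant and at every duration. Given the error level, it decides when to stop. Against any plant-informed experiment, it loses only polynomial dimension factors in time and in error level. There is no plant-dependent burn-in and no logarithm of the duration or of a condition number.

- *Concentrated errors cost little.* If the error budget of a fixed-length record may be spent at any time, a plant-independent policy loses only a power of the iterated logarithm $\log^*T$, with dimension-dependent constant and exponent.

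The law and the guarantee of certifiability under running bounds extend to noisy sensors, at a cost depending on the sensor error ratio and the spectral radius.

### B. Related work and scope

The informativity framework [3] and the matrix inequalities of [4], [5] decide whether a given record supports a certificate. Per-step and energy bounds are compared in [6]. We take the experiment criterion and the record margin from [1], which is the closest earlier work. For scalar plants, [2] gives the exact tolerance optimized over all durations, and asks for finite-horizon bounds and for the cost of not knowing the plant.

Online design produces short error-free experiments [7] and improves the quality of noisy records [8], [9]. Multisine exploration under energy-bounded disturbances is designed from a prior model in [10]. For Gaussian noise and stable plants, [11] retunes periodic inputs over growing epochs and is optimal for identification after a plant-dependent burn-in. We borrow that epoch structure. Exponential lower bounds for particular stochastic classes appear in [12]. To our knowledge, no earlier result determines the duration needed by each plant under worst-case errors.

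The radius $\gamma_N$ is a two-way, fuel-limited relative of the degree of controllability in [13]. The proofs use the peak-gain argument of Boyd and Doyle [14], the rational Bernstein inequality [15], and a Blaschke expansion of Takenaka–Malmquist type. Theorem 7 uses $\epsilon$-nets [16] with Clarkson's reweighting method, in the form of [17].

Our polynomial factors have high degree and are not optimized. We impose no state constraint and make no claim about computational cost.

Section II fixes the criterion, Section III states the law, and Section IV constructs the experiments. Section V gives examples. Complete proofs are in the Appendix.

### C. Notation

Unmarked norms are Euclidean or operator norms, and $\rho(A)$ is the spectral radius. We write $a\lesssim b$ if $a/b$ is bounded by a fixed polynomial in the state and input dimensions $n,m$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $n,m$.

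The transform of a sequence is $\hat x(z)=\sum_t x_tz^{-t}$, and $(\sigma x)_t=x_{t+1}$. For a function on the unit circle, $\|\cdot\|_\infty$ is its supremum norm, $\|\cdot\|_2$ its normalized $L^2$ norm, and $\|\cdot\|_W$ the absolute sum of its Fourier coefficients. The number of applications of $\log_2$ needed to bring $T$ to at most one is $\log^*T$.

## II. Problem and robustness criterion

Consider the real plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|u_t\|_\infty\le1. \tag{1}$$
A record of duration $T$ consists of $X=[x_0\cdots x_{T-1}]$, $Y=[x_1\cdots x_T]$, and $U=[u_0\cdots u_{T-1}]$. Put $Z=[X;U]$ and $W_t=[w_0\cdots w_{t-1}]$. We use three error bounds at level $\varepsilon$, each of which implies the next:

- *per-step:* $\|w_t\|\le\varepsilon$ for all $t$;
- *running:* $\|W_t\|\le\varepsilon\sqrt t$ for all $t$;
- *whole-record:* $\|W_T\|\le\varepsilon\sqrt T$.

The last is the bound of [1]. The running bound imposes it at every time at which the experiment might stop.

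### A. Certificates and tolerance

A real pair $(A',B')$ is *compatible* if $Y-A'X-B'U$ obeys the bound in force. A record is *certifiable* if some $K$ and $P\succ0$ satisfy
$$(A'+B'K)^\top P(A'+B'K)\prec P$$
for all compatible pairs.

The *tolerance* of a deterministic causal policy is the supremum of the levels below which every record that it can produce is certifiable. Let $\Gamma_T$ be the supremum of the tolerances of all $T$-step policies under the whole-record bound. These policies may depend on $(A,B)$, so the oracle tolerance of [1] is $\sup_T\Gamma_T$. Define $\Gamma_T^{\rm step}$ in the same way with the per-step bound. Then $\Gamma_T\le\Gamma_T^{\rm step}$.

We use the record margin in its dual form,
$$r(X,Y)=\min\bigl\{\|F_1^\top X+F_2^\top Y\|_F:\ \|F_1\|_F=1,\ F_2F_2^\top\preceq F_1F_1^\top\bigr\}, \tag{2}$$
where $F_1,F_2\in\mathbb R^{n\times2n}$. Let $\Sigma_\delta=\{(A',B'):\|Y-A'X-B'U\|\le\delta\}$. The following facts hold for arbitrary real matrices $X,Y,U$ [1, Lemma 3 and its proof].

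**(F1)** The margin is computed by a semidefinite program and is 1-Lipschitz in $Y$. If $\Sigma_\delta\ne\emptyset$ and $\delta<r(X,Y)$, the program yields a certificate for $\Sigma_\delta$.

**(F2)** Suppose $Y=AX+BU$, $\delta>0$, and $\Sigma_\delta$ has a certificate. Then there are real $\Theta$ and $H\succ0$ such that $X\Theta=I$ and, with $D=Y\Theta$,
$$\Theta^\top\Theta+D^\top H^{-1}D\prec(H+\delta^2I)^{-1}.$$

### B. Round trips

An *$N$-step round trip through $\xi$* is a real solution of $x_{t+1}=Ax_t+Bu_t$, $t\in\mathbb Z$, with $x_0=\xi$ and $(x_t,u_t)=0$ unless $-N\le t<N$. Its *fuel* is $\sum_t\|u_t\|_1$. The *round-trip radius* is
$$\gamma_N=\max\{g\ge0:\text{ every }\|\xi\|\le g\text{ has an $N$-step round trip with fuel at most }1\}.$$
It is nondecreasing in $N$. The least fuel for a given $\xi$ is the value of a linear program. Solving these programs for the $n$ coordinate vectors determines $\gamma_N$ within a factor $\sqrt n$.

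## III. The duration law

Throughout, $p=p(n,m)$ is one sufficiently large polynomial with positive integer coefficients.

**Theorem 1 (Duration law).** *For every real pair $(A,B)$ and all integers $T,N\ge1$:*

*(i) If an error-free record of duration at most $T$ is certifiable under the per-step bound at level $\varepsilon>0$, then $\varepsilon\le p\,e^{T/N}\gamma_{pN}$.*

*(ii) If $T\ge pN$, a predetermined $T$-step input depending on $A$ has whole-record tolerance at least $\gamma_N/p$.*

*Consequently,*
$$\gamma_{\lfloor T/p\rfloor}/p\ \le\ \Gamma_T\ \le\ \Gamma_T^{\rm step}\ \le\ 3p\,\gamma_{pT}\qquad(T\ge p), \tag{3}$$
$$\Gamma_T\asymp\Gamma_T^{\rm step}\asymp\gamma_T\asymp\gamma_{2T}\qquad(T\ge p^2). \tag{4}$$

Thus the duration needed at level $\varepsilon$ is the first $N$ with $\gamma_N\ge\varepsilon$, up to polynomial factors in both $N$ and $\varepsilon$. In particular, a family of plants of growing dimension can be certified in polynomially many steps at an inverse-polynomial error level exactly when $\gamma_N$ is at least inverse-polynomial for some polynomial $N$.

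*Proof idea.* A certificate writes each closed-loop trajectory as an absolutely summable combination of recorded transitions. This bounds the fuel spent by the feedback. A Blaschke expansion shows that each state on the trajectory is also cheap to reach from rest. Subtracting the input that reaches a late state completes a round trip. Part (ii) uses sinusoids placed near the eigenvalues.

When no mode grows exponentially, the return leg can be dropped, and so can the restriction to quadratic certificates. Put
$$\gamma_T^{\rm out}=\min_{\|q\|=1}\ \max_{0\le k<T}\|qA^kB\|_\infty,$$
where $q$ ranges over real rows.

**Theorem 2 (Arbitrary controllers).** *Let $\rho(A)\le1$ and $T\ge n$. Then $\gamma_T\asymp\gamma_T^{\rm out}$. For every causal policy, some disturbance with $\|w_t\|\le C\gamma_T^{\rm out}$ confines $x_0,\dots,x_T$ to a hyperplane. The resulting record is compatible, at that per-step level, with an unstabilizable pair.*

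At $T=n$, this scale is comparable to the least singular value of the controllability matrix, which governs the short experiments of [1].

## IV. Experiments that find the time scale

### A. Sweeps

Fix a resolution $h\in(0,1]$. For $\lambda\in\mathbb C$, put $\zeta=\lambda/|\lambda|$, with $\zeta=1$ if $\lambda=0$, and define
$$d=\min\bigl\{1,\max\{h,\,\bigl||\lambda|-1\bigr|\}\bigr\},\qquad 
\Pi_{\lambda,h}(z)=\frac{d}{d^2+|z-\zeta|^2}\quad(|z|=1).$$
This density marks the frequency band of a mode at $\lambda$. For two points, put
$$S_h(\lambda,\lambda')=\frac{(d+d'+|\zeta-\zeta'|)^2}{dd'}.$$
With integration by arc length,
$$\int\Pi_{\lambda,h}<5,\qquad \Pi_{\lambda,h/2}\le2\Pi_{\lambda,h},\qquad \Pi_{\lambda,h}\le S_h(\lambda,\lambda')\,\Pi_{\lambda',h}. \tag{5}$$
The first bound uses $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. The second holds because halving $h$ at most halves $d$. The third follows from $|z-\zeta'|\le|z-\zeta|+|\zeta-\zeta'|$.

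A finite set $\Omega$ of points of the circle, called *tones*, *resolves* $\lambda$ if every arc between adjacent tones has $\Pi_{\lambda,h}$-mass at most $1/(52n)$. Set
$$J_0=240(n+1)^3\lceil\log(4n+4)\rceil,\qquad S_0=200^2(n+1)^4.$$

A *sweep* at resolution $h$ has a tone set $\Omega$ and a block length $J\ge J_0/h$. For each input $j$ and each $\omega\in\Omega$, it applies $e_j\operatorname{Re}\omega^t$ and then $e_j\operatorname{Im}\omega^t$, for $0\le t<J$. Its duration is $2m|\Omega|J$, and the state is never reset. The first block plus $i$ times the second is a complex trajectory $x^{j,\omega}_0,\dots,x^{j,\omega}_J$ with input $e_j\omega^t$.

**Lemma 3 (A resolving sweep certifies).** *Let $0<\gamma\le\gamma_N$ and $h\le1/(8nN)$. Suppose a record, from any initial state, contains a sweep at resolution $h$ that resolves every eigenvalue of $A$, and*
$$\|W_T\|\le\delta\le\frac{\gamma\sqrt J}{1000n^2}.$$
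*Then every real row $\ell$ and every $N$-step round trip $(x^\circ,u^\circ)$ with fuel at most one satisfy*
$$\sum_t\bigl|\ell\,[x^\circ_t;u^\circ_t]\bigr|\le\frac{50n}{\sqrt J}\,\|\ell Z\|. \tag{6}$$
*Moreover, $r(X,AX+BU)\ge\gamma\sqrt J/(71n^2)$ and $r(X,Y)>\delta$.*

The tones must now be found from data. A fitted model is of limited help, because the disturbance can conceal slowly excited directions for a long time. It cannot conceal the eigenvalues, since each one has a left eigenvector that the input drives directly.

Call $\lambda$, with $|\lambda|\le2$, a *candidate for input $j$* in a sweep if some complex row $v$ satisfies
$$\sum_{\omega\in\Omega}\sum_{t<J}\bigl|vx^{j,\omega}_{t+1}-\lambda vx^{j,\omega}_t-\omega^t\bigr|^2\le\frac J{900}. \tag{7}$$
This least-squares test depends on neither the error level nor the state coordinates.

**Lemma 4 (Few candidates).**

*(i) If $\gamma_N>0$ and the error matrix of a sweep has norm at most $\gamma_N\sqrt J/60$, every eigenvalue of modulus at most two is a candidate for some input.*

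*(ii) Whatever the data, no input has $n+1$ resolved candidates with $S_h>S_0$ for every pair.*

For each input, select by a fixed rule a maximal set of resolved candidates with pairwise $S_h>S_0$. The union of these sets is the *list* of the sweep. It has at most $nm$ points, and every resolved candidate $\lambda$ has $S_h(\lambda,\lambda')\le S_0$ for some listed $\lambda'$.

### B. One policy for all plants and durations

Let $L=600S_0n^2m$ and $\Lambda_{-1}=\emptyset$. For $i=0,1,2,\dots$, the policy $\pi_\star$ does the following.

1. Choose $L$ tones that divide the circle into arcs of equal mass for the density $1+2S_0\sum_{\lambda\in\Lambda_{i-1}}\Pi_{\lambda,2^{1-i}}$.
2. Perform a sweep with these tones, resolution $2^{-i}$, and block length $2^iJ_0$.
3. Let $\Lambda_i$ be its list.

**Theorem 5 (Unknown time scale).** *The policy $\pi_\star$ depends only on $n,m$. For every real pair, every $N\ge1$, and every disturbance obeying the running bound with $\varepsilon<\gamma_N/p$, its record at each time $T\ge pN$ satisfies*
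$$r(X,Y)>\varepsilon\sqrt T \tag{8}$$
*and is therefore certifiable.*

Given $\varepsilon$, stop when (8) first holds. By (F1), the returned certificate is valid on any plant whose errors obey the bound.

**Corollary 6 (Comparison of stopping times).** *Suppose some experiment, designed with knowledge of the plant and using any stopping rule, always ends within $T$ steps with a certifiable record under the per-step bound at level $\varepsilon_0>0$. Then $\pi_\star$ stops within $p^2T$ steps under the running bound at any level $\varepsilon\le\varepsilon_0/(3p^2)$.*

*Proof idea.* Each sweep locates the eigenvalues well enough to resolve them at the next resolution. False candidates cannot accumulate, because every list has at most $nm$ points. The sweep lengths form a geometric series, so the whole search takes less time than the sweep that certifies.

### C. Concentrated errors and measured states

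Under the whole-record bound, a disturbance can corrupt all the short early sweeps. A fault-tolerant search overcomes this.

**Theorem 7 (Whole-record bound).** *There is $T_0(n,m)$ such that, for each $T\ge T_0$, a $T$-step policy depending only on $n,m,T$ has whole-record tolerance at least*
$$c\,\Gamma_T/(\log^*T)^C$$
*on every real pair.*

Finally, suppose that only measurements $\tilde x_t$ are available. Let $[\tilde x_0-x_0\ \cdots\ \tilde x_t-x_t]$ obey the same whole-record or running bound as $W_t$, at level $\kappa\varepsilon$. As in [1], a pair is compatible if it explains the measurements with admissible errors of both kinds.

**Corollary 8 (Measured states).** *Theorem 1(ii) and the certifiability assertion of Theorem 5 remain true for $T\ge p(N+n)$ and levels*
$$\varepsilon<\frac{\gamma_N}{2p\,\bigl(1+3\kappa(1+\rho(A))^n\bigr)}.$$

The upper bounds also persist, because zero sensor error is admissible.

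## V. Examples

### A. Slow actuation at an unknown frequency

Let $E$ be the $\nu\times\nu$ lower shift and $R$ an orthogonal matrix. For $0<\eta\le1$, take
$$A=(I+\eta E)\otimes R,\qquad B=e_1\otimes I.$$
For a row $q=(q_0,\dots,q_{\nu-1})$, we have $\|qA^kB\|=\|\sum_l\binom kl\eta^lq_l\|$. Finite differences with step $\lfloor T/\nu\rfloor$ show that the maximum over $k<T$ is comparable to $\sum_l(\eta T)^l\|q_l\|$. Hence
$$\Gamma_T\asymp\min\{1,(\eta T)^{\nu-1}\}\qquad(T\ge p^2).$$
For $R=1$, this shows that the upper bound of [1, Theorem 7] is attained at all these durations. Under running bounds, $\pi_\star$ follows the same curve without knowing $\eta$ or the frequencies of $R$.

### B. A plateau

Take $A=\begin{bmatrix}1&0\\ \eta&1\end{bmatrix}$ and $B=\operatorname{diag}(1,\mu)$, with $0<\eta\le\mu\le1$. Then $qA^kB=(q_1+k\eta q_2,\ \mu q_2)$, so
$$\Gamma_T\asymp\min\{1,\mu+\eta T\}\qquad(T\ge p^2).$$
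The tolerance stays of order $\mu$ until time $\mu/\eta$ and then rises to order one. A long period without improvement therefore does not show that further time is useless.

### C. The return leg

For a scalar plant $(a,b)$,
$$\gamma_N=\frac{|b|\max\{1,|a|\}^{N-1}}{1+|a|^N}.$$
This is within a factor two of the exact ceiling $|b|/(1+\max\{1,|a|\})$ of [2]. For $|a|>1$ and $b\ne0$, the reachable set grows without bound, and the cost of returning limits the tolerance.

## VI. Conclusions

For common quadratic certificates, round trips determine the trade-off between duration and error tolerance on every linear plant, up to polynomial dimension factors. Under running error bounds, knowledge of the plant and of its time scale is worth no more than such factors. We have not determined whether the $\log^*T$ factor in Theorem 7 is necessary. The best polynomial degrees, the law for nonquadratic certificates when $\rho(A)>1$, and the effect of state constraints also remain open.

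## Appendix: Proofs

### A. Three tools

**Lemma 9 (after [14]).** *A scalar rational function $R$ of degree at most $n$, with no poles on the circle, satisfies $\|R\|_W\le3n\|R\|_\infty$.*

*Proof.* Form the Hankel matrices of the positive and of the negative Fourier coefficients. Each has norm at most $\|R\|_\infty$, and their ranks sum to at most $n$ by Kronecker's theorem. Every coefficient of nonzero index lies on a main diagonal or a first superdiagonal. The absolute sum along each such diagonal is at most the trace norm. Hence $\|R\|_W\le(2n+1)\|R\|_\infty$. ∎

**Lemma 10.** *Let $M$ be an $n\times n$ Schur matrix with eigenvalues $a_1,\dots,a_n$, in order of nonincreasing modulus. For a row $v$ and a matrix $G$, put $|v|_G=\sup_{k\ge0}\|vM^kG\|$. For every row $q$ there are complex rows $q=v_0,v_1,\dots,v_n=0$ in the span of the $qM^k$ such that, with $y_j=v_{j-1}-v_j$ and for every $G$,*
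$$|v_j|_G\le3n|q|_G, \tag{9}$$
$$\sum_{k\ge0}\|y_j(I-\bar a_jM)M^kG\|\lesssim|v_{j-1}|_G, \tag{10}$$
$$\sum_{k\ge0}\|y_j(M-a_jI)M^kG\|\lesssim|v_j|_G. \tag{11}$$

*Proof.* Write $a_j=(1-h_j)\zeta_j$ with $|\zeta_j|=1$ and $h_j\in(0,1]$. Put
$$\beta_j(z)=-\bar\zeta_j\frac{z-a_j}{1-\bar a_jz},\qquad v_j=q\,(\beta_1\cdots\beta_j)(M).$$
Cayley–Hamilton gives $v_n=0$. The products have modulus one on the circle, so Lemma 9 gives (9). Since $1-\beta_j=h_j(1+\bar\zeta_jz)/(1-\bar a_jz)$,
$$y_j(I-\bar a_jM)=h_jv_{j-1}(I+\bar\zeta_jM),\qquad y_j(M-a_jI)=-\zeta_jh_jv_j(I+\bar\zeta_jM).$$

Let $v$ be $v_{j-1}$ or $v_j$, and put $s=\lceil\log(4n)/h_j\rceil$. The monic polynomial $\prod_{l\ge j}(z^s-a_l^s)$ annihilates the sequence $vM^kG$. Its degree is at most $ns$, and its nonleading coefficients have absolute sum at most $e^{1/4}-1<1/2$. The finite sum $\Sigma=\sum_k\|vM^kG\|$ therefore satisfies $\Sigma\le ns|v|_G+\Sigma/2$. Since $h_js\lesssim1$, both (10) and (11) follow. ∎

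**Lemma 11.** *Let $\lambda_1,\dots,\lambda_k\in\mathbb C$ and $0<h\le1/(8k)$. Put $\mu_l=(1-h)\lambda_l/|\lambda_l|$ if $||\lambda_l|-1|<h$, and $\mu_l=\lambda_l$ otherwise. Let $\phi=\prod_l(z-\lambda_l)/(z-\mu_l)$. There is a polynomial $f$ of degree at most $3k\log(4k)/h$, divisible by $\prod_l(z-\lambda_l)$, such that on the circle*
$$\tfrac34|\phi|\le|f|\le\tfrac43|\phi|,\qquad |f|\le2,\qquad \Bigl|\frac f{z-\lambda_l}\Bigr|\le\frac2{|z-\mu_l|}.$$

*Proof.* Take $s=\lceil2\log(4k)/h\rceil$ and
$$f=\phi\prod_{|\mu_l|<1}(z^s-\mu_l^s)\prod_{|\mu_l|>1}(1-z^s/\mu_l^s).$$
The added factors cancel the poles of $\phi$. Each has modulus within $1/(4k)$ of one, so their product has modulus in $[3/4,4/3]$.

For $|z|=|\zeta|=1$ and $\varrho\ge0$, we have $|z-\varrho\zeta|^2=(1-\varrho)^2+\varrho|z-\zeta|^2$. Thus each factor of $\phi$ has squared modulus at most $(1+h)/(1-h)\le e^{3h}$. Every subproduct has modulus at most $e^{3/16}<3/2$, which gives the last two bounds. ∎

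### B. Proof of Theorem 1(i)

*Closed-loop trajectories.* Among the columns of $Z$, choose a basis of its column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. For the rest of this proof, let $X,Y,U,Z$ contain only the selected transitions, of which there are at most $n+m$.

Put $\delta=\varepsilon/\sqrt{n+m}$. Every pair $[A\ B]+\Delta$ with $\|\Delta Z\|\le\delta$ is per-step compatible with the full record. Hence (F2) applies, and its inequality shows that $D$ is Schur. If $zx=Dx+\xi$ with $|z|=1$, the Cauchy–Schwarz inequality gives
$$x^*(H+\delta^2I)^{-1}x\le(Dx)^*H^{-1}Dx+\|\xi\|^2/\delta^2.$$
Together with (F2), this yields $\|\Theta(zI-D)^{-1}\|\le1/\delta$ on the circle.

Fix a real unit vector $\xi$. Set $\theta_k=\Theta D^k\xi$, $\xi_k=X\theta_k=D^k\xi$, and $\nu_k=U\theta_k$. Then
$$\xi_{k+1}=Y\theta_k=A\xi_k+B\nu_k,\qquad \xi_k\to0.$$
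Applying Lemma 9 entrywise and using the input bound gives
$$\sum_k\|\theta_k\|_1\lesssim1/\varepsilon,\qquad\sum_k\|\nu_k\|_1\lesssim1/\varepsilon. \tag{12}$$

*Spectral splitting.* Choose $\varrho$ with $\log\varrho\in(0,1/N)$ at distance at least $1/(4nN)$ from $\log|\lambda|$ for every eigenvalue $\lambda$. The midpoint of one of $n+1$ equal subintervals has this property. Put $\bar A=A/\varrho$, $s=\lceil4nN\log(4n)\rceil$, and $N'=ns$.

Let $q$ be a real row with
$$\|qA^kB\|_\infty\le1\qquad(0\le k<N'). \tag{13}$$
Split $q=q_s+q_u$ by the stable and unstable spectral projectors of $\bar A$. Define the bounded sequence
$$g_k=q_s\bar A^kB\quad(k\ge0),\qquad g_k=-q_u\bar A^kB\quad(k<0),$$
with negative powers taken on the unstable subspace. Let $g^+_k=q\bar A^kB$ for $k\ge0$ and $g_k^+=0$ otherwise. With products over the eigenvalues of $\bar A$, put
$$f(z)=\prod_{|a|<1}(z^s-a^s)\prod_{|a|>1}(1-z^s/a^s).$$
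Then $f(\bar A)=0$, $\deg f=N'$, and $f$ differs from a power of $z$ by at most $e^{1/4}-1<1/3$ in $\|\cdot\|_W$.

Since $g_k^+-g_k=q_u\bar A^kB$ for all $k$, we have $f(\sigma)g=f(\sigma)g^+$. The right side vanishes for $k\ge0$ and is bounded by $4/3$ for $k<0$, by (13). It follows that
$$\sup_k\|g_k\|_\infty\le2. \tag{14}$$

*Unstable part.* For every $l\ge0$,
$$q_u\xi_l=-\sum_{k\ge0}q_uA^{-k-1}B\nu_{l+k}.$$
Since $\varrho>1$, (12) and (14) give $|q_u\xi_l|\lesssim1/\varepsilon$.

*Stable part.* Apply Lemma 10 to $q_s$, with $G=B$ and $M$ equal to $\bar A$ times its stable projector. On the rows involved, $M$ acts as $\bar A$. Put $\tau_j=\bar a_j/\varrho$. Along the original error-free record,
$$y_j(x_t-\tau_jx_{t+1})=\sum_{k<t}\varrho^ky_j(I-\bar a_jM)M^kBu_{t-1-k}-\tau_jy_jBu_t.$$
By (9), (10), and (14), every entry of $y_j(X-\tau_jY)$ has modulus $\lesssim e^{T/N}$. Telescoping gives
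$$y_j\xi_l=\sum_{k\ge0}\tau_j^k\,y_j(X-\tau_jY)\theta_{l+k}.$$
Sum over $j$ and use (12). With the unstable part, this gives $|q\xi_l|\le\Phi$ for a number $\Phi\lesssim e^{T/N}/\varepsilon$ independent of $q$, $\xi$, and $l$.

*The round trip.* The rows (13) form the polar of the absolutely convex hull of the columns of $A^kB$, $k<N'$. By the bipolar theorem, each $\xi_l$ is reachable from rest in $N'$ steps with fuel at most $\Phi$.

Reach $\xi_0=\xi$ in this way. Then apply $\nu_0,\dots,\nu_{N'-1}$ minus an input that reaches $\xi_{N'}$ from rest. The final state is zero, and the total fuel is $\lesssim e^{T/N}/\varepsilon$. Since $N'\le pN$, part (i) follows. ∎

### C. Proof of Lemma 3 and the rest of Theorem 1

Apply Lemma 11 to the eigenvalues of $A$. Then $f(A)=0$ and $\deg f\le J/2$. Write $\ell=[\ell_x\ \ell_u]$ and put
$$F(z)=\ell_x(zI-A)^{-1}B+\ell_u,\qquad \Psi=\max_j\|\phi Fe_j\|_\infty.$$
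Each $\phi Fe_j$ is a polynomial of degree at most $n$ divided by $\prod_l(z-\mu_l)$.

*Round trips are bounded by $\Psi$.* Let $y_t=\ell[x_t^\circ;u_t^\circ]$. Then $\hat y=F\hat u^\circ$, so Lemma 9 gives $\|\phi\hat y\|_W\le3n\Psi$.

The function $\phi$ is causal and stable. Each nontrivial factor of its inverse has the causal expansion
$$1+(\lambda_l-\mu_l)\sum_{k\ge1}\lambda_l^{k-1}z^{-k}.$$
The first $2N$ coefficients of $1/\phi$ therefore have absolute sum at most $(1+4Nh\,e^{2Nh})^n<2$. Since $y$ is supported on $2N$ consecutive times,
$$\sum_t|y_t|\le6n\Psi. \tag{15}$$

*The error gain is bounded by $\Psi$.* Let $Q(z)=f(z)\ell_x(zI-A)^{-1}$, a polynomial row. For real $\|\xi\|\le\gamma$, take a round trip through $\xi$ with fuel at most one. Mark its restriction to $t\ge0$ by $+$. Then
$$zQ(z)\xi=f\hat y^+-fF\hat u^+.$$
On the circle, the right side has modulus at most $12n\Psi+\frac43\Psi\le14n\Psi$. Taking real and imaginary parts of $Q$ gives
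$$\|Q(z)\|\le20n\Psi/\gamma\qquad(|z|=1). \tag{16}$$

*Some tone detects $\Psi$.* Let $R$ be a polynomial of degree at most $n$ divided by $\prod_{l=1}^n(z-\mu_l)$, with all $|\mu_l|\ne1$. The Borwein–Erdélyi inequality [15] implies
$$|R'(z)|\le\|R\|_\infty\sum_l\frac{|1-|\mu_l|^2|}{|z-\mu_l|^2}\qquad(|z|=1).$$
The $l$th term is at most $26\,\Pi_{\lambda_l,h}(z)$. Indeed, for $1/2\le|\mu_l|\le2$, it is at most $3\Pi_{\lambda_l,h}$ by the identity in the proof of Lemma 11. Otherwise it is at most $3$, while $\Pi_{\lambda_l,h}\ge2/17$.

Since the tones resolve all eigenvalues, $R$ varies by at most $\|R\|_\infty/2$ between adjacent tones. Hence some input $j$ and tone $\omega$ satisfy $|(fF)(\omega)e_j|\ge3\Psi/8$.

On the corresponding complex trajectory, $f(A)=0$ gives
$$\bigl(f(\sigma)\,\ell[x;u]\bigr)_t=(fF)(\omega)e_j\,\omega^t+(Q(\sigma)w)_t,\qquad0\le t<J-\deg f,$$
whatever the initial state. The complex error array has Frobenius norm at most $\sqrt n\,\delta$. Parseval's identity and (16) yield
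$$\tfrac38\sqrt{J/2}\;\Psi\le2\|\ell Z\|+20n^{3/2}\delta\Psi/\gamma\le2\|\ell Z\|+0.02\sqrt J\,\Psi.$$
Thus $\Psi\le8.2\|\ell Z\|/\sqrt J$, and (15) proves (6).

*The margin.* Let $F_1,F_2$ attain (2) for $(X,AX+BU)$, with value $r_0$. Choose $\|\xi\|=\gamma$ with $\|F_1^\top\xi\|\ge\gamma/\sqrt n$, and take a round trip through $\xi$ with fuel at most one. Since $\|F_2^\top x\|\le\|F_1^\top x\|$ for all $x$, telescoping gives
$$\frac\gamma{\sqrt n}\le\sum_{t\ge0}\|F_1^\top x^\circ_t+F_2^\top x^\circ_{t+1}\|\le\frac{50n\sqrt{2n}}{\sqrt J}\,r_0.$$
The last step applies (6) to the $2n$ rows of $F_1^\top[I\ 0]+F_2^\top[A\ B]$. Hence $r_0\ge\gamma\sqrt J/(71n^2)>14\delta$. By (F1), $r(X,Y)\ge r_0-\delta>\delta$. This proves Lemma 3.

*Theorem 1(ii).* Take $h=1/(8nN)$. Divide the circle into $260n^2$ arcs of equal mass for $\sum_l\Pi_{\lambda_l,h}$. By (5), their endpoints resolve every eigenvalue. Perform one sweep with $J=\lfloor T/(520mn^2)\rfloor$, followed by zero inputs. For $p$ large enough, $J\ge J_0/h$, and Lemma 3 applies with $\delta=\varepsilon\sqrt T$ whenever $\varepsilon<\gamma_N/p$.

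*Consequences.* The zero disturbance is admissible for every policy. Thus part (i) with $N=T$, together with part (ii), gives (3). For $T\ge p^2$, put $N=\lfloor T/p^2\rfloor\ge T/(2p^2)$. Then
$$\gamma_{pN}\le\gamma_T\le\gamma_{2T}\le p\,\Gamma_{2pT}\le p^2e^{4p^3}\gamma_{pN},$$
$$\gamma_{pN}/p\le\Gamma_T\le\Gamma_T^{\rm step}\le p\,e^{2p^2}\gamma_{pN}.$$
These inequalities prove (4). ∎

### D. Proof of Theorem 2

*Comparison of radii.* The number $\gamma_T^{\rm out}$ is the inradius of the set reachable in $T$ steps with unit fuel. Hence $\gamma_T\le\gamma_T^{\rm out}$.

Put $s=\lfloor T/n\rfloor$. The eigenvalues of $A^s$ lie in the closed unit disk. By Newton interpolation, the remainder of $z^i$ modulo the characteristic polynomial of $A^s$ has absolute coefficient sum at most $\sum_{k<n}2^k\binom ik$. Writing $l=l_0+is$ with $0\le l_0<s$, we obtain real coefficients with
$$A^l=\sum_{k<T}c_{lk}A^k,\qquad\sum_k|c_{lk}|\le C(1+l/T)^{n-1}. \tag{17}$$
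Taking $T\le l<2T$ shows that each column of $A^kB$, $k<T$, can be returned to rest in $T$ steps with bounded fuel. Thus $\gamma_T\ge c\gamma_T^{\rm out}$.

*A weakly driven approximate mode.* Let $q$ attain $\gamma_T^{\rm out}$, and apply Lemma 10 with $M=e^{-1/T}A$. Then $|q|_I\ge1$, and (17) gives $|q|_B\le C\gamma_T^{\rm out}$.

Fix a small $\eta\le1/2$ depending only on the dimensions. Let $j$ be the first index with $|v_j|_I\le\eta|v_{j-1}|_I$, which exists because $v_n=0$. Then
$$|y_j|_I\ge\tfrac12|v_{j-1}|_I\ge\tfrac12\eta^n.$$
Choose $k_0$ and a real unit vector $\xi$ with $|y_jM^{k_0}\xi|\ge|y_j|_I/\sqrt2$. Rescale $y_jM^{k_0}$ to a row $v$ with $v\xi=1$, and put $a=a_j$. For $\eta$ small enough, (9) and (11) give
$$\sum_k|v(M-aI)M^k\xi|\le\tfrac18,\qquad \|vB\|+\sum_k\|v(M-aI)M^kB\|\le C\gamma_T^{\rm out}.$$

*The disturbance.* Take $w_t=e^{(t+1)/T}\alpha_t\xi$ with real $\alpha_t$. The scalar $s_t=e^{-t/T}vx_t$ obeys
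$$s_{t+1}=as_t+\alpha_t+f_t,\qquad|f_t|\le\tfrac18\max_{l<t}|\alpha_l|+C\gamma_T^{\rm out},$$
where $f_t$ is determined by $x_t$ and $u_t$.

Write $a=a'+ia''$, and choose $\mu\in[-1,1]$ with $|a'+\mu a''|\le1-|a''|$. At each step choose $\alpha_t$ so that $\operatorname{Re}s_{t+1}=\mu\operatorname{Im}s_{t+1}$. With $b_t=\operatorname{Im}s_t$,
$$b_{t+1}=(a'+\mu a'')b_t+\operatorname{Im}f_t,\qquad
\alpha_t=(1+\mu^2)a''b_t+\mu\operatorname{Im}f_t-\operatorname{Re}f_t.$$
The first equation gives $|a''b_t|\le\max_{l<t}|f_l|$, and the second then gives $|\alpha_t|\le4\max_{l\le t}|f_l|$. Combining this with the bound on $f_t$ shows that $\|w_t\|\le C\gamma_T^{\rm out}$ for $t<T$, after enlarging $C$.

The real row $\operatorname{Re}v-\mu\operatorname{Im}v$ annihilates every state and takes the value one at $\xi$. Let $E$ be the orthogonal projector onto the line it spans. The pair
$$A'=(I-E)A+2E,\qquad B'=(I-E)B$$
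has residuals $(I-E)w_t$ and an uncontrollable eigenvalue at two. ∎

### E. Proof of Lemma 4

*Part (i).* Let $vA=\lambda v$ with $v\ne0$. For a unit-fuel round trip through $\xi$, we have $|v\xi|\le\|vB\|_\infty$. This follows from the outward leg if $|\lambda|\le1$ and from the return leg otherwise. Hence $\gamma_N\|v\|\le\sqrt2\,\|vB\|_\infty$.

Choose $j$ maximizing $|vBe_j|$, and scale $v$ so that $vBe_j=1$. The residual in (7) is $v$ times the complex error array for input $j$. Its norm is at most
$$\frac{\sqrt2}{\gamma_N}\cdot\sqrt2\,\frac{\gamma_N\sqrt J}{60}=\frac{\sqrt J}{30}.$$

*Part (ii).* Put $k=n+1$. Suppose that $\lambda_1,\dots,\lambda_k$ are such candidates for input $j$, with rows $v_l$ and parameters $\zeta_l,d_l$. We construct vectors $g_1,\dots,g_k\in\mathbb C^n$ for which the $k\times k$ matrix $(v_lg_i)$ is nonsingular, which is impossible.

*Choice of tones.* On the arc of length $2d_i$ centered at $\zeta_i$, we have $\Pi_{\lambda_i,h}\ge1/(2d_i)$. This arc has a subarc of length at least $d_i/k$ with no $\zeta_l$ in its interior. The middle third of that subarc has mass at least $1/(6k)>1/(52n)$, so it contains a tone $\omega_i$. Thus
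$$|\omega_i-\zeta_i|\le d_i,\qquad|\omega_i-\zeta_l|\ge d_i/(5k)\quad\text{for all }l.$$

Put $D_{li}=|\omega_i-\lambda_l|$. Since $\zeta_l$ is a nearest point of the circle to $\lambda_l$, we have $|\omega_i-\zeta_l|\le2D_{li}$. Therefore $d_i\le10kD_{li}$ and $d_l\le\max\{h,D_{li}\}\le10kD_{li}$. Using also $|\lambda_i|\le2$, we obtain
$$D_{ii}\le2d_i,\qquad d_i+d_l+|\zeta_i-\zeta_l|\le32kD_{li}. \tag{18}$$

*Removal of transients.* Apply Lemma 11 to the $\lambda_l$ at resolution $h'=h/(40k^2)$. Then $\deg f\le J/2$. Since $D_{li}\ge h/(10k)$ and $|\lambda_l-\mu_l|\le2h'$,
$$|f(\omega_i)|\ge\tfrac34\bigl(1+\tfrac1{2k}\bigr)^{-k}>0.45.$$
Let $J'=\lceil J/2\rceil$, and put
$$E_i(z)=\frac1{J'}\sum_{t<J'}(z/\omega_i)^t,\qquad g_i=\frac{\bigl((fE_i)(\sigma)\,x^{j,\omega_i}\bigr)_0}{f(\omega_i)}.$$
The polynomial $\chi_{li}=fE_i/(z-\lambda_l)$ has degree less than $J$, and
$$(\omega_i-\lambda_l)\chi_{li}=fE_i-(z-\omega_i)E_i\,\frac f{z-\lambda_l}.$$
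Here $\|fE_i\|_2\le2/\sqrt{J'}$, $\|(z-\omega_i)E_i\|_\infty\le2/J'$, and $\|f/(z-\lambda_l)\|_2\le2/\sqrt{h'}$. Since $J'h'\ge4$, it follows that $D_{li}\|\chi_{li}\|_2\le4/\sqrt{J'}$.

Apply $\chi_{li}(\sigma)$ at time zero to the residual in (7) for $\lambda_l$ and the tone $\omega_i$. The Cauchy–Schwarz inequality gives
$$|(\omega_i-\lambda_l)v_lg_i-1|\le\frac4{\sqrt{J'}}\cdot\frac{\sqrt J}{30}\cdot\frac1{0.45}<\frac12. \tag{19}$$

*Rank.* By (18) and (19), the matrix $(\sqrt{d_ld_i}\,v_lg_i)$ has diagonal entries of modulus at least $1/4$. Its other entries have modulus at most $48k/\sqrt{S_0}<1/(4k)$. It is strictly diagonally dominant and hence nonsingular. ∎

### F. Proof of Theorem 5 and Corollary 6

Put $J_i=2^iJ_0$. Sweep $i$ ends before time $4mLJ_i$. Take $p$ at least as large as $1000n^2\sqrt{8mL}$ and $64nmLJ_0$. The running bound then implies the hypothesis of Lemma 4(i) in every sweep.

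We show by induction that sweep $i$ resolves every eigenvalue at resolution $2^{-i}$. The density in step 1 has total mass at most $11S_0nm$, so each arc has mass less than $1/(52n)$. It suffices to show that this density dominates $\Pi_{\lambda,2^{-i}}$.

If $i=0$ or $|\lambda|>2$, then $\Pi_{\lambda,2^{-i}}\le1$. Otherwise $\lambda$ was a resolved candidate in sweep $i-1$. By (5), some $\lambda'\in\Lambda_{i-1}$ satisfies
$$\Pi_{\lambda,2^{-i}}\le2\Pi_{\lambda,2^{1-i}}\le2S_0\Pi_{\lambda',2^{1-i}}.$$
This completes the induction.

For $T\ge pN$, let $i$ be the last completed sweep. Then $T<8mLJ_i$, so
$$2^{-i}\le\frac1{8nN},\qquad\varepsilon\sqrt T\le\frac{\gamma_N\sqrt{J_i}}{1000n^2}.$$
Lemma 3 gives (8).

For Corollary 6, apply Theorem 1(i) with $N=T$ to the competitor's error-free run. This gives $\gamma_{pT}>\varepsilon_0/(3p)$. Now apply Theorem 5 with $N=pT$. ∎

### G. Proof of Theorem 7

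*Cells.* At resolution $h=2^{-i}$, assign to $\lambda$ the level $k$ with $2^{-k-1}<d\le2^{-k}$ and the dyadic arc of length $2\pi2^{-k}$ containing $\zeta$. Points with the same level and arc form a *cell*. The definitions give three properties.

- Two points in one cell have $S_h<300$. By (5), a bounded number of tones resolves a whole cell.
- A ball $\{\lambda:S_h(\lambda,\lambda')\le S_0\}$ meets a bounded number of cells.
- The points of one cell occupy at most $2^{g+1}$ cells at resolution $2^{-i-g}$.

In this proof, "bounded" means bounded in terms of $n,m$. After a sweep, call a cell *listed* if it meets one of the balls centered at the points of the list. Call it *missed* if it contains a candidate but is not listed. At most a bounded number $C_1$ of cells are listed.

For each input, (7) depends on the data only through one Hermitian matrix of order $2n+1$, however many tones are used. Being missed is therefore a fixed first-order condition over the reals in the parameters of the cell, these $m$ matrices, the list, and $h$. Such semialgebraic families have finite VC dimension [18, Ch. 5].

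The $\epsilon$-net theorem [16] now gives the following statement. For any positive weights on a finite set of cells, there is a *net*, consisting of a bounded number of cells, that meets every possible missed set carrying more than $1/8$ of the weight.

*One stage.* Let $\mathcal P$ be a set of at most $2^{R/4}$ cells that covers the eigenvalues of modulus at most two. Give each cell weight one, and repeat the following $R$ times:

1. Choose a net for the current weights.
2. Perform a sweep with $J=J_0/h$ that resolves all cells of the net.
3. Double the weights of the missed cells of $\mathcal P$.

No cell of the net is missed, so each repetition multiplies the total weight by at most $9/8$. Each cell of $\mathcal P$ is therefore missed at most $R/4+R\log_2(9/8)<R/2$ times.

Call a sweep *quiet* if it satisfies the hypothesis of Lemma 4(i). If at least $3R/4$ sweeps are quiet, each cell containing an eigenvalue of modulus at most two is listed at least $R/4$ times. Keep the cells listed that often, together with the cell of level zero. Whatever the errors, at most $C_2=4C_1+1$ cells are kept.

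*The schedule.* Fix an integer $I\ge1$. Put $g_0=I$ and $g_l=\lfloor\log_2g_{l-1}\rfloor$, stopping at zero. There are at most $1+\log^*I$ steps. Start from the single cell at resolution one.

Stage $l$ refines the kept cells to resolution $2^{g_l-I}$ and uses $R=R_02^{g_l}$ sweeps, where $R_0=8\lceil\log_2(4C_2)\rceil$. Then
$$|\mathcal P|\le2C_22^{g_{l-1}}\le2^{R/4},\qquad RJ=R_0J_02^I.$$
Finish with one sweep at resolution $2^{-I}$ and block length $2^IJ_0$ that resolves all kept cells. Eigenvalues of modulus greater than two lie in the cell of level zero, so they are resolved too.

The total duration is at most $C2^I(2+\log^*I)$. Choose the largest $I$ for which this bound is at most $T$, and pad with zero inputs. Then $2^I\asymp T/\log^*T$.

*The errors.* Put $N=\lfloor2^I/(8n)\rfloor$, which is at least $p^2$ if $T_0$ is large. The squared error norms of all sweeps sum to at most $\|W_T\|_F^2\le n\varepsilon^2T$. In any stage, the fraction of sweeps that are not quiet is therefore at most
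$$\frac{3600\,n\varepsilon^2T}{\gamma_N^2R_0J_02^I}.$$
For $\varepsilon<c\gamma_N\sqrt{2^I/T}$, this fraction is at most $1/4$, and Lemma 3 applies to the final sweep with $\delta=\varepsilon\sqrt T$. The tolerance is thus at least $c\gamma_N/\sqrt{\log^*T}$.

Finally, $T/N\le C\log^*T$. Iterating the comparison of $\gamma_N$ with $\gamma_{2N}$ in (4) gives $\gamma_N\ge c\,\Gamma_T/(\log^*T)^C$. ∎

### H. Proof of Corollary 8

Assume $\kappa>0$ and put $\chi=(1+\rho(A))^n$. Apply the coefficients of the characteristic polynomial to input $j$, starting with the leading coefficient at time $-1$. By Cayley–Hamilton, this is an $n$-step round trip through $Be_j$ with fuel at most $\chi$.

If $\xi$ has an $N$-step round trip with unit fuel, then $A\xi=x_1-Bu_0$ has an $(N+n)$-step round trip with fuel at most $2\chi$. Let $E=[I\ \ \kappa I\ \ \kappa A]$ and $G=(EE^\top)^{-1/2}$. In the coordinates $Gx$, the $(N+n)$-step round-trip radius is therefore at least
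$$\gamma=\gamma_N/(1+3\kappa\chi).$$

Let $V_-$ and $V_+$ be the sensor errors in the measured blocks $\tilde X$ and $\tilde Y$. Then
$$\tilde Y=A\tilde X+BU+(W_T+V_+-AV_-).$$
In the new coordinates, the measurements form a trajectory of the true plant whose errors obey the same type of bound at level $2\varepsilon$. The tones depend only on the spectrum or on the tests (7), so the experiments are unchanged by this change of coordinates. The proofs above show that Lemma 3 applies, with this $\gamma$ and $\delta=2\varepsilon\sqrt T$.

Put $\tilde Z=[\tilde X;U]$. Inequality (6) is independent of coordinates. For a real row $\ell=[\ell_x\ \ell_u]$, write $\beta=50n\|\ell\tilde Z\|/\sqrt J$. The round trips through the $Be_j$, evaluated at time $-1$, give $\|\ell_u\|_\infty\le\chi\beta$. Those through $\|\xi\|\le\gamma_N$, evaluated at time zero, then give
$$\gamma_N\|\ell_x\|\le2\chi\beta. \tag{20}$$

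Let $[A\ B]+\Delta$ be compatible, with $\Delta=[\Delta_A\ \Delta_B]$. Subtracting the two explanations of the measurements gives
$$\|G\Delta\tilde Z\|\le2\delta+\tfrac12\kappa\delta\,\|G\Delta_A\|.$$
Apply (20) to unit combinations of the rows of $G\Delta$. Since $\delta\le\gamma\sqrt J/(1000n^2)$, the last term is at most $\|G\Delta\tilde Z\|/60$. Hence $\|G\Delta\tilde Z\|\le3\delta$.

By Lemma 3, the record $(G\tilde X,\,G(A\tilde X+BU),\,U)$ has margin greater than $14\delta$. Fact (F1) gives one certificate for all these pairs, and it transforms back to the original coordinates. ∎
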